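# One Label per Bucket Attains the Asymptotically Optimal Scheduling Gain in Wideband SC-FDMA with I.I.D. Fading

Claude

*Autonomous unpublished manuscript*

**Abstract**—In localized single-carrier frequency-division multiple access (SC-FDMA), each user receives one block of consecutive channels, and maximizing the sum rate is NP-hard. The graph labeling algorithm (GLA) of Lei, Yuan, Ho, and Sun is exact if it keeps enough labels per bucket, yet in simulations one label already comes close. We ask how much additional labels can gain on a random instance. Consider $M$ users and $N$ channels with i.i.d. rates of mean $\mu$, variance $\sigma^2>0$, and a finite exponential moment. Suppose that $M\log^3M\ll N\le e^{\sqrt M}$ and that a user can transmit at peak power on $1.5N/M$ channels. We prove that, as $M\to\infty$, the optimal sum rate is
$$N\mu+\sigma\sqrt{2N\big(\log M!+M\log\log\log M+o(M)\big)}$$
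in probability, and that GLA with one label per bucket satisfies the same formula. Thus one label loses only a fraction $o(1/\log M)$ of the optimal gain over $N\mu$. The proof also determines, to the same precision, the Brownian last passage value maximized over all orders of the lines.

**Keywords:** average-case analysis, channel allocation, graph labeling, last passage percolation, SC-FDMA

## I. INTRODUCTION

SC-FDMA is the uplink access scheme of LTE [1]. In its localized form, a scheduler must cut the band into blocks and assign the blocks to distinct users. Maximizing the total utility under this constraint is NP-hard [2], [3]. Constant-factor approximations are available [4], [5], and allocation reduces to matching if the band is cut into equal blocks in advance [6].

Lei, Yuan, Ho, and Sun [3] proposed GLA, which scans the channels from left to right. For each channel and each number of users served so far, it keeps a bucket of at most $K$ partial solutions, called labels. They proved that some finite $K$ gives the optimum. They also proved that $K=1$ suffices when all users are identical and, after a small adaptation, when all channels are identical. Their random instances have neither property, but the reported utility gap for $K=1$ is still below 2%.

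This suggests a question that, to our knowledge, has not been studied. If users and channels are identical only *in distribution*, how much can be gained by keeping more than one label? The answer should be measured against the *scheduling gain*, that is, the sum rate in excess of the mean $N\mu$ obtained by ignoring the channel state. In a wide band this gain is a vanishing part of the total, so even a $(1-\varepsilon)$-approximation with fixed $\varepsilon$ guarantees none of it.

Two restrictions of the random problem have been studied in probability theory. If the order of the users is fixed and the cuts are free, the wideband limit is Brownian last passage percolation, whose value is distributed as the top eigenvalue of a GUE matrix [7], [8]. If the cuts are fixed and the order is free, the limit is the Gaussian assignment problem, for which greedy assignment is optimal to leading order [9], [10]. Allocation under i.i.d. gains without the block constraint is treated in [11]. We know of no earlier determination of the optimum when both the order and the cuts are free.

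Our contributions are as follows. They assume i.i.d. gains, a wide band, and a sufficient power budget, as specified in (A1)–(A3) below.

- We show that the optimal scheduling gain is $\sigma\sqrt{2NM(\log M+\log\log\log M-1+o(1))}$ in probability.
- We show that GLA with $K=1$, unmodified and without knowledge of the fading law, attains all three terms.
- We obtain the same expansion for Brownian last passage percolation with a free order of the lines.
- We show that optimal matching on equal blocks loses at least a fraction $(\frac14-o(1))\log\log M/\log M$ of the gain, whereas GLA loses $o(1/\log M)$.

Several ideas come from earlier work. The triple logarithm has the same origin as the speed $\log R+\log\log R+o(1)$ of the $R$-particle Gumbel model of Brunet and Derrida [12], [13]. Here $R$ is effectively of order $\sqrt{\log M}$. Their exact solution does not apply to our problem, and we do not use it. We also use strong approximation of last passage times as in [14], coarse graining with fractional moments as in the study of directed polymers [15], and a change of measure familiar from scan statistics [16].

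## II. SYSTEM MODEL AND PROBLEM DEFINITIONS

There are $M$ users and $N$ channels, and user $i$ has gain $g_{ij}$ on channel $j$. The rate at gain $g$ and power $p$ is $f(g,p)\ge0$, which is nondecreasing in $p$. Following [3], a user has total power limit $P^u$ and per-channel limit $P^s$, and its utility on a block $b$ of consecutive channels is
$$u_{ib}=\sum_{j\in b}f\big(g_{ij},\min\{P^u/|b|,P^s\}\big).$$

**[Max-Utility]** Give each user at most one block, with the blocks pairwise disjoint, so as to maximize the total utility. □

Let $U^*$ be the optimum, and put $r_{ij}=f(g_{ij},P^s)$. Logarithms are natural. We make the following assumptions throughout.

- **(A1)** The gains are i.i.d. The law of $r_{ij}$ is fixed, with mean $\mu$, variance $\sigma^2>0$, and $\mathbb Ee^{sr_{ij}}<\infty$ for some $s>0$.
- **(A2)** $P^u\ge1.5(N/M)P^s$.
- **(A3)** $M\to\infty$, $N/(M\log^3M)\to\infty$, and $N\le e^{\sqrt M}$.

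For example, (A1) holds for Shannon rates under independent Rayleigh fading with a common mean gain. We always have $u_{ib}\le\sum_{j\in b}r_{ij}$, and (A2) gives equality when $|b|\le1.5N/M$. We write w.h.p. for "with probability tending to one," and $o_P(M)$ for a quantity whose ratio to $M$ tends to zero in probability.

It is convenient to rescale frequency as time. Define
$$L=\log M,\qquad \ell=\log L,\qquad H=\log M!+M\log\ell,$$
$$T=ML,\qquad \rho=N/T,\qquad \theta=\sqrt{2/(\sigma^2\rho)}.$$
Time $t\in[0,T]$ corresponds to *node* $\lfloor\rho t\rfloor$, the position just after that many channels. The *score* at time $t$ of a utility $U$ is $\theta(U-\mu\lfloor\rho t\rfloor)-t$. Giving the channels between times $s$ and $t$ to user $i$ at peak power adds
$$X_i(s,t)=\theta\sum_{\lfloor\rho s\rfloor<j\le\lfloor\rho t\rfloor}(r_{ij}-\mu)-(t-s)$$
to the score. If $U$ has score $Y$ at time $T$, then
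$$\frac{(U-N\mu)^2}{2\sigma^2N}=\frac{(Y+T)^2}{4T}=Y+\frac{(Y-T)^2}{4T}.\tag{1}$$
Our aim is to show that the optimum and GLA both have score $H+o_P(M)$.

Let $W$ be Brownian motion with drift $-1$ and variance $2$ per unit time. Write $W(s,t)=W(t)-W(s)$ for either order of $s$ and $t$. Then $\mathbb Ee^{xW(0,\tau)}=e^{x(x-1)\tau}$, and $W(0,\tau)$ has density
$$e^{-x}p_\tau(x),\qquad p_\tau(x)=(4\pi\tau)^{-1/2}e^{-(x-\tau)^2/(4\tau)}.\tag{2}$$
Weighting the law by $e^{W(s,t)}$, which we call *tilting*, changes the drift on $[s,t]$ to $+1$. Markov's inequality applied to $e^{W/2}$ gives
$$\mathbb P(W(0,\tau)\ge-\ell)\le e^{\ell/2-\tau/4}.\tag{3}$$

**Lemma 1.** *There is $\zeta=\zeta_M\to0$ with the following property. Fix finitely many subintervals of $[0,T]$ with disjoint interiors, called segments. One can couple the gains with independent copies $W_1,\dots,W_M$ of $W$ so that, on each segment, with probability at least $1-M^{-3}$,*
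$$|X_i(s,t)-W_i(s,t)|\le\zeta\quad\text{for all }i\text{ and all }s\le t\text{ in the segment}.\tag{4}$$
*The pairs consisting of one user's gains and Brownian increments on one segment are independent of each other and of the remaining gains.*

*Proof:* The Komlós–Major–Tusnády theorem [17] couples the partial sums $S_k$ of variables as in (A1) with a standard Brownian motion $B$ so that
$$\mathbb P\Big(\max_{k\le n}|S_k-k\mu-\sigma B(k)|>C\log n+x\Big)\le Ce^{-x/C},$$
where $C$ depends only on their law. Apply it independently for each user and each segment $[a,a']$, and set $W_i(a,t)=\theta\sigma B(\rho(t-a))-(t-a)$. Rounding to nodes changes the argument of $B$ by less than one. Hence (4) holds with the stated probability for $\zeta=C'\theta\log N$ and $C'$ large. Finally, $\zeta^2=O(ML\log^2N/N)\to0$ by (A3). ■

## III. AN UPPER BOUND ON THE OPTIMUM

Apply Lemma 1 with the single segment $[0,T]$, and define
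$$Y^*=\max_\pi\ \max_{0=t_0\le\dots\le t_M=T}\ \sum_{m=1}^MW_{\pi(m)}(t_{m-1},t_m),$$
where $\pi$ ranges over permutations of the users. Rates are nonnegative, so the utility of an allocation is bounded above by extending its blocks to cover the band and using peak power. Thus, w.h.p.,
$$\text{score of }U^*\le Y^*+M\zeta.\tag{5}$$

We first evaluate the benefit of moving a single cut. Let $W'$ be an independent copy of $W$, and put $J=\max_{0\le t\le\lambda}\{W(0,t)+W'(t,\lambda)\}$.

**Lemma 2.** $\mathbb Ee^J\le2\lambda+2$.

*Proof:* Let $D=W-W'$, started at zero, and let $D^*$ be its maximum on $[0,\lambda]$. Tilting by $e^{W'(0,\lambda)}$ gives $\mathbb Ee^J=\mathbb E_-e^{D^*}$, where under $\mathbb P_\pm$ the process $D$ has drift $\pm2$ and variance $4$. Under $\mathbb P_-$, the process $e^D$ is a martingale. Changing measure at the hitting time of $x>0$ gives $e^x\mathbb P_-(D^*\ge x)=\mathbb P_+(D^*\ge x)$. Integration yields
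$$\mathbb Ee^J=1+\mathbb E_+D^*=1+2\lambda+\mathbb E_+[D^*-D(\lambda)].$$
By time reversal, the last term is at most the mean of $\sup_{t\ge0}D(t)$ under $\mathbb P_-$, which is $1$. ■

Fix constants $\lambda\ge1$, $\varepsilon\in(0,1)$, $\beta\in(1,2)$, and $q\in(0,1)$. Implicit constants in this section may depend on them. Put $\kappa=(\mathbb Ee^{\beta J})^{1/\beta}$. Divide $[0,\infty)$ into *cells* $c=[c^-,c^+]$ of length $\lambda$. Group the cells into consecutively numbered *zones* of $R=\lceil\varepsilon\sqrt L/\lambda\rceil$ cells. A zone has length $Q=R\lambda\sim\varepsilon\sqrt L$.

Take independent copies $W_{i,m}$ of $W$, one for each user $i$ and each *layer* $m\le M$. Consider users $\mathbf i=(i_1,\dots,i_m)$, with repetition allowed, and cells $\mathbf c=(c_1\le\dots\le c_m)$. Define
$$Y(\mathbf i,\mathbf c;W')=\max\Big\{\sum_{k=1}^mW_{i_k,k}(t_{k-1},t_k)+W'(t_m,c_m^+)\Big\},$$
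where the maximum is over $0=t_0\le\dots\le t_m$ with $t_k\in c_k$. For zones $\mathbf z=(z_1\le\dots\le z_m)$ and a cell $c$ of $z_m$, define
$$G_{\mathbf z}(c)^\beta=\sum_{\mathbf i}\ \sum_{\mathbf c:\ c_k\subseteq z_k,\ c_m=c}\mathbb E'e^{\beta Y(\mathbf i,\mathbf c;W')},\qquad \Phi_{\mathbf z}=\sum_{c\subseteq z_m}G_{\mathbf z}(c),$$
where $\mathbb E'$ averages over $W'$ only. For $m=0$ we use a degenerate cell $c_0=\{0\}$ at the start of the first zone $z_0$, so that $G=\Phi=1$. Finally, put
$$\Xi(\varepsilon,q)=\sum_{k\in\mathbb Z}\Big(\frac{\varepsilon}{\sqrt{4\pi}}\,e^{-\varepsilon^2(|k|-6)_+^2/4}\Big)^q.$$

**Lemma 3.** *Uniformly in $m\le M$ and $\mathbf z'=(z_1,\dots,z_{m-1})$,*
$$\sum_{z_m\ge z_{m-1}}\mathbb E\big[\Phi_{(\mathbf z',z_m)}^q\mid\text{layers }1,\dots,m-1\big]\le(1+o(1))\,\Xi(\varepsilon,q)\Big(\frac{\kappa}{2\lambda}M\ell\,\Phi_{\mathbf z'}\Big)^q.$$

*Proof:* All expectations are conditional on the earlier layers. Write $\Phi=\Phi_{\mathbf z'}$ and $\Delta=z_m-z_{m-1}$, and fix a cell $c$ of $z_m$. Grouping terms by the last user gives $G(c)^\beta=\sum_iG_i^\beta$. Let $\xi_i$ be the increment of $W_{i,m}$ over the zones strictly between $z_{m-1}$ and $z_m$, whose total length is $\tau=(\Delta-1)_+Q$. Then $G_i=e^{\xi_i}\eta_i$, with $\eta_i$ independent of $\xi_i$. We claim that
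$$\mathbb E\eta_i\le\kappa\Phi\quad(\Delta\ge1),\qquad\mathbb E\eta_i^\beta\le Ce^{4(\beta-1)Q}\Phi^\beta\quad(\Delta\ge0).\tag{6}$$

Let $\mathbf i'$ and $\mathbf c'$ omit the last entries of $\mathbf i$ and $\mathbf c$. If $c_{m-1}<c$, then
$$Y(\mathbf i,\mathbf c;W')=Y(\mathbf i',\mathbf c';W_{i,m})+W_{i,m}(c_{m-1}^+,c^-)+\max_{t\in c}\{W_{i,m}(c^-,t)+W'(t,c^+)\}.$$
The three terms use disjoint parts of $W_{i,m}$. So the contribution of a given $c_{m-1}$ to $\eta_i^\beta$ is $(F_1F_2F_3)^\beta$, with independent factors. Here $\mathbb EF_1^\beta=G_{\mathbf z'}(c_{m-1})^\beta$ and $\mathbb EF_3^\beta=\kappa^\beta$, while $\log F_2$ is an increment of $W$ of total duration at most $2Q$. Bounding the $\beta$-norm of these contributions by their sum, and using Jensen's inequality, gives the first claim. Taking $\beta$-th moments gives the second claim for these terms.

It remains to treat $c_{m-1}=c$. Let $Y_0=Y(\mathbf i',\mathbf c';0)$, and let osc denote oscillation on $c$. Then
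$$Y(\mathbf i,\mathbf c;W')\le Y_0+\operatorname{osc}W_{i,m}+\operatorname{osc}W',\qquad Y(\mathbf i',\mathbf c';W')\ge Y_0-\operatorname{osc}W'.$$
These terms therefore contribute at most $CG_{\mathbf z'}(c)^\beta$ in expectation, which proves (6).

If $\tau>L^2$, then $\mathbb EG(c)^q\le Me^{-q(1-q)\tau}(\kappa\Phi)^q$. The sum over all such cells is $o(\Phi^q)$.

For each of the remaining $O(L^2)$ cells, call user $i$ *low* if $\xi_i<L-5Q$, *high* if $\xi_i>L+5Q$, and *central* otherwise. When $\Delta\le1$, all users are low. We have $G(c)\le G_{\rm lo}+G_{\rm ce}+G_{\rm hi}$, where each term is the $\beta$-norm of the corresponding $G_i$. From $\mathbb Ee^{\xi_i}=1$ and (6),
$$\mathbb EG_{\rm lo}^\beta\le Me^{(\beta-1)(L-5Q)}\,\mathbb E\eta_i^\beta\le C(M\Phi)^\beta e^{-(\beta-1)Q},$$
$$\mathbb EG_{\rm hi}^q\le Me^{-(1-q)(L+5Q)}(\kappa\Phi)^q=(\kappa M\Phi)^qe^{-5(1-q)Q}.$$
Hence low and high users contribute $o((M\Phi)^q)$ in total.

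For central users, put $\bar p_\Delta=\max_{|x-L|\le5Q}p_\tau(x)$ and $a=M\bar p_\Delta\kappa\Phi$. Let $x_i=G_i/a$ if $i$ is central, and $x_i=0$ otherwise. Conditioning on $\eta_i$ and using (2) and (6), we get $\sum_i\mathbb P(x_i>y)\le1/y$ for all $y>0$. Integrating this bound gives
$$\mathbb E\sum_{x_i\le1}x_i^\beta\le\frac\beta{\beta-1},\qquad\mathbb E\sum_{1<x_i\le R}x_i\le1+\log R,\qquad\mathbb E\sum_{x_i>R}x_i^q\le\frac{R^{q-1}}{1-q}.$$
Now sum over the $R$ cells of $z_m$. Use Jensen's inequality for the first two ranges, and subadditivity of $x^q$ for the third. Since $\log R\sim\ell/2$,
$$\mathbb E\Big(\sum_cG_{\rm ce}\Big)^q\le(aR)^q\Big((\log R+C)^q+\frac1{1-q}\Big)=(1+o(1))\Big(\frac\kappa{2\lambda}M\ell\,\Phi\Big)^q(Q\bar p_\Delta)^q.$$

Finally, index the values $\Delta\ge2$ by the integer $k$ with $-Q/2\le\tau-L-kQ<Q/2$. In the definition of $\bar p_\Delta$ we then have $|x-\tau|\ge(|k|-6)_+Q$. For fixed $k$, the upper limit of $(Q\bar p_\Delta)^q$ is therefore at most the $k$-th term of $\Xi$. Moreover, $\tau\le C(1+|k|)Q^2$ and $Q/\sqrt\tau\le C(1+|k|)$, so $Q\bar p_\Delta\le C(1+|k|)e^{-|k|/C}$ for a suitable $C$. Dominated convergence completes the proof. ■

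**Theorem 4.** *For every fixed $\varepsilon_0>0$, w.h.p. $Y^*\le H+\varepsilon_0M$.*

*Proof:* Let $\hat Y$ be defined like $Y^*$, with $W_{\pi(m),m}$ in place of $W_{\pi(m)}$. In both Gaussian processes, every path has mean $-T$ and variance $2T$. In the original process, the covariance of two paths is twice the time during which they use the same user. In the layered process, they must also use the same layer. Slepian's inequality [18] states that lowering covariances, with means and variances fixed, stochastically increases the maximum. It thus suffices to bound $\hat Y$.

For $\mathbf z$ of length $M$, put $Z_{\mathbf z}=\sum_cG_{\mathbf z}(c)^\beta\le\Phi_{\mathbf z}^\beta$. Let $Z^\circ_{\mathbf z}$ be the part of this sum in which $\mathbf i$ is a permutation. Since $\mathbb E'e^{\beta W'(s,t)}\ge1$ for $s\le t$, we have $e^{\beta\hat Y}\le\max_{\mathbf z}Z^\circ_{\mathbf z}$.

Relabel the users of each layer by independent uniform permutations. This preserves the law of $Z^\circ_{\mathbf z}$, and its average over the relabelings is $(M!/M^M)Z_{\mathbf z}$. Jensen's inequality and $M$ applications of Lemma 3 give
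$$\mathbb Ee^{q\hat Y}\le\Big(\frac{M!}{M^M}\Big)^{q/\beta}\sum_{\mathbf z}\mathbb E\Phi_{\mathbf z}^q\le\Big(\frac{M!}{M^M}\Big)^{q/\beta}e^{o(M)}\,\Xi(\varepsilon,q)^M\Big(\frac{\kappa M\ell}{2\lambda}\Big)^{qM}.$$
By Markov's inequality and $M!\ge(M/e)^M$, w.h.p.
$$\hat Y\le H+M\Big(1-\frac1\beta+\log\frac\kappa{2\lambda}+\frac1q\log\Xi(\varepsilon,q)+o(1)\Big).$$
Comparison with the Gaussian integral gives $\Xi(\varepsilon,1)\le1+4\varepsilon$. By Lemma 2, the limit of $\kappa$ as $\beta\downarrow1$ is at most $2\lambda+2$. Choose $\lambda$ large and $\varepsilon$ small, and then $\beta$ and $q$ close to one. The coefficient of $M$ is then below $\varepsilon_0$ for large $M$. ■

## IV. ANALYSIS OF THE GRAPH LABELING ALGORITHM

### A. Motivation

This subsection is informal and is not used in the proofs. A good block lasts for a time $L\pm O(\sqrt L)$, so its endpoint has about $\sqrt L$ essentially different positions. GLA keeps a label at each of them. Among these labels, about $e^{L-h}$ have gained a score near $h$ from their last block, for $L-\ell/2\le h\le L$. The chance that such a label leads to a good next block is proportional to $e^h$. All $\ell/2$ score levels therefore matter equally.

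Adjusting the cut contributes a further factor $2$, as Lemma 2 suggests. With $M-m$ users still unused, one step should gain $\log((M-m)\ell)$, and these gains sum to $H$. The main obstacle to a proof is that the users blocked by a label depend on the same gains that we want to exploit.

### B. Properties of the Algorithm

We recall GLA [3] with $K=1$. A label records the utility and user set of a partial allocation. At every node, bucket $0$ holds the empty label. Nodes $j=1,\dots,N$, and within a node the buckets $m=1,\dots,\min\{j,M\}$, are processed in increasing order.

There are two kinds of candidates for bucket $m$ at node $j$. One is a label copied from bucket $m$ of an earlier node. The other is a label from bucket $m-1$ of a node $j'<j$, extended by giving channels $j'+1,\dots,j$ to a user outside that label. A candidate is discarded if a label in buckets $1,\dots,m$ of node $j$ has at least its utility and a subset of its users. Otherwise it is stored if the bucket is empty or holds a smaller utility. The output is the best label at node $N$, whose utility we denote by $U_{\rm GLA}$. The algorithm runs in polynomial time [3].

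Let $V_m(t)$ and $S_m(t)$ be the score and user set of the best label in buckets $0,\dots,m$ at the node of time $t$. Ties go to the lowest bucket. The description above and (A2) give three properties for large $M$.

- **(G1)** The labels at node $j$ depend only on channels $1,\dots,j$.
- **(G2)** Suppose a label stored at the node of time $s$ has score $x$, has at most $m<M$ users, and omits user $i$. If $1\le t-s\le1.4L$, then $V_{m+1}(t)\ge x+X_i(s,t)$.
- **(G3)** Deleting the last block of a stored label gives a label stored at the node where that block begins.

Put $w=L^{0.6}$. We begin with three crude bounds.

**Lemma 5.** *With probability $1-O(1/M)$, the following hold for all indicated integers $m$:*

*(a) $V_{m+1}((m+1)L)\ge V_m(mL)+L-6\ell$ for $0\le m\le M-M/L^2$;*

*(b) $V_{m+1}((m+1)L)\ge V_{m-1}(mL+w)+1.6L$ for $1\le m\le M-M/L^2$;*

*(c) $V_{m+1}((m+1)L)\ge V_m(mL)-10L$ for $0\le m<M$.*

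*Proof:* In each case we apply (G2) with the best unused user on a deterministic interval, and Lemma 1 on that interval. By (G1), the set of unused users is independent of the gains there.

For (a), at least $M/L^2$ users are unused. By (2), each has $W_i(mL,(m+1)L)\ge L-5\ell$ with probability $\Omega(L^{4.5}/M)$. All of them fail with probability $e^{-\Omega(L^{2.5})}$.

For (b), split the interval into two halves of length $\tau=(L-w)/2$, and use $\mathbb P(W(0,\tau)\ge0.81L)\ge M^{-0.9}$ on each half. For (c), take one unused user and note that $\mathbb P(W(0,L)<-9L)\le M^{-16}$. A union bound finishes the proof. ■

Part (b) shows that a label with a user to spare can make up a large deficit in score.

### C. Phases and Fronts

Fix a new constant $\varepsilon\in(0,1/10)$, on which implicit constants may now depend. We need a time grid and a weight function.

A random walk with $\mathcal N(\vartheta,1)$ steps stays positive at all positive times with probability $(\sqrt2+o(1))\vartheta$ as $\vartheta\downarrow0$ [19]. Let $\pi_\delta$ be this probability for steps $\mathcal N(2\delta,4\delta)$, which corresponds to $\vartheta=\sqrt\delta$. Fix $\delta>0$ such that
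$$\pi_\delta^2\ge2\delta(1-\varepsilon).\tag{7}$$

Put $A=21/\varepsilon$. Let $\varphi(v)=1-v^2/A^2+A^{-2}$ for $|v|\le A$, and $\varphi(v)=0$ otherwise. For a standard normal $Z$,
$$\mathbb E\varphi(v+\sqrt2Z)\ge(1-\varepsilon)\varphi(v)\qquad(|v|\le A).\tag{8}$$
To see this, note first that the left side is at least $\varphi(v)-3/A^2$. It is also at least $1/(7A)$, because a move of length between $1$ and $2$ toward the origin has probability above $1/7$ and ends where $\varphi\ge1/A$. Hence $\varphi(v)$ is at most $1+21/A$ times the left side.

Let $n=\lceil\ell^2\rceil$. A *phase* is an interval $[m_0L,(m_0+n)L]$, where $m_0$ is a nonnegative multiple of $n$ and $M':=M-m_0-n\ge M/L^2$. Within a phase, we measure time from $m_0L$, bucket indices from $m_0$, and scores from $V_{m_0}(m_0L)$. Thus $V_0(0)=0$. The target gain per block is
$$\gamma=\log\big((1-8\varepsilon)M'\ell\big)\in[L-2\ell,\ L+\log\ell].$$

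Define the *windows* $J_0=[0,b_0]$ and $J_k=[a_k,b_k]$ for $1\le k<n$, where $a_k=kL-w$ and $b_k=kL+w$. Apply Lemma 1, taking as segments the windows and the remaining intervals of the phase. For a segment endpoint $t$, let $\mathcal F_t$ be generated by all gains and Brownian increments up to $t$.

A *front of level $x$ at stage $k$* is an $\mathcal F_{b_k}$-measurable set $I$ of users, with times $s_i\in J_k$ and numbers $y_i=w+v_i\sqrt L$ that are also $\mathcal F_{b_k}$-measurable, such that:

- **(F1)** for each $i\in I$, we have $i\notin S_k(s_i)$ and $V_k(s_i)+X_i(s_i,b_k)\ge x+y_i$;
- **(F2)** all $|v_i|\le A$, and $M\le\sum_{i\in I}e^{y_i}\varphi(v_i)\le2M$.

A front describes many unfinished blocks, each extending a stored label. Every term in (F2) is below $M$, so the upper bound can always be arranged by deleting users. Since $A^{-2}\le\varphi\le2$ on $[-A,A]$, a front satisfies $\sum_ie^{y_i}=\Theta(M)$.

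### D. Advancing a Front

We use Hoeffding's inequality in the following form. A sum of at most $M$ independent variables in $[0,e^{2w}]$ falls more than $M^{0.9}$ below its mean with probability at most
$$\exp(-2M^{0.8}e^{-4w})\le\exp(-M^{0.7}).\tag{9}$$

**Lemma 6.** *Let $1\le k<n$. Suppose there is a front of level $x\ge(k-1)L-L/100$ at stage $k-1$. Conditionally on $\mathcal F_{b_{k-1}}$, with probability $1-O(\ell^2L^{-\varepsilon})$, either there is a front of level $x+\gamma$ at stage $k$, or*
$$V_{k-1}(b_k)\ge kL-L/10.\tag{10}$$

*Proof:* Write $b=b_{k-1}$ and $J_k=[a,b']$, and condition on $\mathcal F_b$ throughout. Call the outcome *regular* if (4) holds on $[b,a]$ and on $[a,b']$, and $|W_i(s,t)|\le L/100$ for all users $i$ and all $s,t\in[a,b']$. By Lemma 1 and the reflection principle, this has probability $1-O(1/M)$. We do not condition on regularity.

*Step 1: Peaks.* For $i\in I$, put $h_i(t)=y_i+W_i(b,t)$. Let
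$$v(t)=(kL-t)/\sqrt L,\qquad\Gamma=\{t\in\delta\mathbb Z:|v(t)|\le A-L^{-0.05}\}.$$
On regular outcomes, (F1) and (G2) give
$$V_k(t)\ge x+h_i(t)-2\zeta\qquad(i\in I,\ t\in\Gamma).\tag{11}$$
A *peak* is a pair $(i,t)\in I\times\Gamma$ with
$$L-(\tfrac12-\varepsilon)\ell\le h_i(t)\le L-\varepsilon\ell.$$
It is *crowded* if a different user has a peak within time $d=\ell^2$ of $t$.

By (2), the density of $h_i(t)$ at $h$ is at most $e^{y_i-h}/\sqrt L$. Since $|\Gamma|=O(\sqrt L)$, it follows that
$$\mathbb E\#\{\text{peaks at a given time}\}=O(L^{-\varepsilon}),\qquad\mathbb E\sum_{\rm peaks}e^{h_i(t)}=O(M\ell).\tag{12}$$

Let $\mathbb P^t$ be the law of an independent copy $W'$ tilted by $e^{W'(t,b')}$. With $W_i$ held fixed, define
$$\chi_i(t)=\mathbb P^t\big(W_i(t,s)<W'(t,s)\text{ for all }s\in\delta\mathbb Z\text{ with }0<|s-t|\le d\big).$$
This is the tilted probability that $t$ is locally the best time to switch from $W_i$ to $W'$. Put
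$$\Psi=\sum_{\rm peaks}e^{h_i(t)}\chi_i(t)\varphi(v(t)).$$

To evaluate the mean of one term, tilt $W_i$ on $[b,t]$, which produces a factor $e^{y_i}$. On each side of $t$, the differences $W'(t,s)-W_i(t,s)$ now form a random walk with steps $\mathcal N(2\delta,4\delta)$. The two walks are independent, so the tilted mean of $\chi_i(t)$ is at least $\pi_\delta^2$.

Next, condition on the increments of $W_i$ in $[t-d,t+d]$, which determine $\chi_i(t)$. With tilted probability $1-o(1)$, we have $|W_i(t-d,t)|\le2d$. In that case $h_i(t)$ is conditionally normal, with mean $L+(v_i-v(t))\sqrt L+O(d)$ and variance $2L+O(w)$. The conditional probability of a peak is then, uniformly in $i$ and $t$,
$$(1+o(1))(\tfrac12-2\varepsilon)\,\ell\,(4\pi L)^{-1/2}e^{-(v_i-v(t))^2/4}.$$
The sum over $t$ is a Riemann sum in $v(t)$ with mesh $\delta/\sqrt L$. By (7), (8), and (F2), for large $M$,
$$\mathbb E\Psi\ge(1-o(1))\frac{\pi_\delta^2}\delta(\tfrac12-2\varepsilon)\,\ell\sum_{i\in I}e^{y_i}\,\mathbb E\varphi(v_i+\sqrt2Z)\ge(1-6\varepsilon)M\ell.$$

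Different users contribute independently to $\Psi$, and each peak contributes at most $2e^{h_i(t)}\le2ML^{-\varepsilon}$. Given a user's path up to one of its peaks, (3) shows that its expected number of later peaks is $O(\ell)$. With (12), this gives
$$\operatorname{Var}\Psi=O(M\ell\cdot ML^{-\varepsilon}\cdot\ell).$$
By independence and (12), crowded peaks contribute $O(M\ell\cdot dL^{-\varepsilon})$ in expectation. The inequalities of Chebyshev and Markov now show that, with probability $1-O(\ell^2L^{-\varepsilon})$,
$$\sum_{\text{uncrowded peaks}}e^{h_i(t)}\chi_i(t)\varphi(v(t))\ge(1-7\varepsilon)M\ell.\tag{13}$$

*Step 2: Starting new blocks.* Let $I'=\{i\in I:h_i(a)\ge L/2\}$. This set is $\mathcal F_a$-measurable, and $\mathbb E|I'|\le e^{-L/2}\sum_ie^{y_i}=O(\sqrt M)$. Hence $|I'|\le M^{2/3}$, except with probability $O(M^{-1/6})$. On regular outcomes, every peak belongs to a user in $I'$.

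Condition further on $\mathcal F_a$ and on the Brownian paths of the users in $I'$ over $[a,b']$. The paths of all other users on this window remain independent copies of $W$. Let $\mathcal P$ consist of the peaks of users in $I'$ that have no peak of a different user in $I'$ within time $d$. This set is now fixed, and on regular outcomes it equals the set of uncrowded peaks. Its members have distinct times, so we identify them with their times and write $h_t$ and $\chi_t$.

A user $j\notin I'$ *selects* $t\in\mathcal P$ if $t$ is the unique maximizer of $h_s+W_j(s,b')$ over $s\in\mathcal P$, and
$$|W_j(t,b')-(b'-t)|\le L^{0.4}.\tag{14}$$
Put $\omega_{jt}=e^{W_j(t,b')}\mathbf 1\{j\text{ selects }t\}\in[0,e^{2w}]$. Its conditional mean is the $\mathbb P^t$-probability of selecting $t$. We claim that this is at least $\chi_t-1/L$.

Indeed, members of $\mathcal P$ within time $d$ of $t$ belong to the same user as $t$, so $t$ beats them on the event defining $\chi_t$. A more distant member $s$ can tie or beat $t$ only if $W'(s,t)\ge-\ell$. Under $\mathbb P^t$, the variable $W'(s,t)$ has the law of $W(0,|s-t|)$, on either side of $t$. By (3), distant members therefore cost $O(e^{\ell/2-d/4})$ in probability. Condition (14) fails with probability $e^{-\Omega(L^{0.2})}$. The claim follows.

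*Step 3: Blocked users.* The sets $S_k(t)$ may depend on the variables $\omega_{jt}$. We therefore bound the sums simultaneously for a family of sets known at time $a$. Let $\mathcal S$ contain every set of at most $M-M'$ users that is obtained by adding at most two users to a label stored at or before the node of time $a$. By (G1) and (A3), this family is $\mathcal F_a$-measurable and
$$|\mathcal S|\le(N+1)(M+1)^3\le e^{2\sqrt M}.$$
Suppose $|I'|\le M^{2/3}$. By (9) and a union bound, with probability $1-O(1/M)$,
$$\sum_{j\notin S\cup I'}\omega_{jt}\ge M'(\chi_t-2/L)\qquad\text{for all }S\in\mathcal S,\ t\in\mathcal P.\tag{15}$$
Here we used $M^{2/3}+M^{0.9}\le M'/L$.

*Step 4: The two alternatives.* Assume that the outcome is regular and that (13) and (15) hold.

Suppose first that $S_k(t)\in\mathcal S$ for all $t\in\mathcal P$. Take every user $j\notin I'$ that selects some $t$ with $j\notin S_k(t)$. Give it the start time $t$ and the number
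$$y_j'=h_t+W_j(t,b')-\gamma-3\zeta.$$
By (4) and (11), property (F1) holds at level $x+\gamma$. By (14), $v_j':=(y_j'-w)/\sqrt L=v(t)+O(L^{-0.1})$. Thus $|v_j'|\le A$ and $\varphi(v_j')=(1+o(1))\varphi(v(t))$. From (15) and (13),
$$\begin{aligned}\sum_je^{y_j'}\varphi(v_j')&\ge(1-o(1))e^{-\gamma}M'\sum_{t\in\mathcal P}e^{h_t}\varphi(v(t))(\chi_t-2/L)\\&\ge(1-o(1))\frac{1-7\varepsilon}{1-8\varepsilon}M\ \ge\ M.\end{aligned}$$
The terms $2/L$ are negligible because $\sum_te^{h_t}\le|\Gamma|M=O(M\sqrt L)$. Deleting users in index order if necessary gives the required front.

Suppose instead that $S_k(t)\notin\mathcal S$ for some $t\in\mathcal P$. This set has at most $m_0+k\le M-M'$ users, and it has more than two because the empty label is stored. Delete the last two blocks of its label. By (G3) the result is a stored label, and by the definition of $\mathcal S$ its node lies after that of $a$. So it is stored at the node of some time $s\in[a,t]$.

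Both deleted blocks lie inside the window. Since rates are nonnegative, the score of the shorter label is at least $V_k(t)-X_i(s,s')-X_{i'}(s',t)$, where $i,i'$ are the deleted users and $s'$ is the start of the last block. Extend this label to $b'$ with one unused user. Regularity, (G2), and (11) give
$$V_{k-1}(b')\ge V_k(t)-3(L/100+\zeta)\ge x+L-\ell-3L/100-5\zeta\ge kL-L/10,$$
which is (10). ■

## V. OPTIMALITY RESULTS

We now combine the phases and match the bound of Section III.

**Theorem 7.** *Assume (A1)–(A3). For every fixed $\varepsilon_0>0$, the output of GLA with $K=1$ has score at least $H-\varepsilon_0M$ w.h.p.*

*Proof:* Call a phase *successful* if, in its own coordinates, $V_n(nL)\ge n\gamma-5\ell$. We first show that each phase succeeds with probability at least $1-L^{-\varepsilon/2}$.

To start, take the users $i\notin S_0(0)$ with $|W_i(0,w)-w|\le L^{0.4}$, and set $s_i=0$ and $y_i=W_i(0,w)+3\ell$. By tilting and (9), their values $e^{W_i(0,w)}$ sum to at least $M'/2$, except with probability $O(1/M)$. The sum in (F2) is then at least $L^3M'/4\ge M$. Together with (4), this gives a front of level $x_0=-3\ell-1$ at stage $0$.

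Apply Lemma 6 repeatedly, stopping if (10) occurs. Its hypothesis holds because $x_0+k\gamma\ge kL-O(n\ell)$. The total probability of failure is $O(n\ell^2L^{-\varepsilon})$.

If (10) occurs, then on the event of Lemma 5, part (b) followed by part (a) gives
$$V_n(nL)\ge nL+L/2-6n\ell\ge n\gamma.$$

Otherwise we reach a front of level $x_0+(n-1)\gamma$ at stage $n-1$. By (2), each of its users independently satisfies $y_i+W_i(b_{n-1},nL)\ge L-\ell$ with probability $\Omega(e^{y_i-L+\ell}/\sqrt L)$. These probabilities sum to $\Omega(\sqrt L)$, so some user does so with probability $1-e^{-\Omega(\sqrt L)}$. Then (F1), (G2), and (4) give
$$V_n(nL)\ge x_0+(n-1)\gamma+L-\ell-\zeta\ge n\gamma-5\ell.$$
This proves the claim for one phase.

By Markov's inequality, w.h.p. at most a fraction $L^{-\varepsilon/4}$ of the phases are unsuccessful. By Lemma 5(a), each of them still gains at least $n\gamma-7n\ell$, so their total shortfall is $o(M)$. The losses of $5\ell$ in successful phases total $O(M/\ell)$. After the last phase, $O(M/L^2)$ steps remain, and by Lemma 5(c) they lose $O(M/L)$.

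Within a phase, $\log M'=\log(M-m)-o(1)$ uniformly for $m_0\le m<m_0+n$. The factors of $M!$ not covered by phases contribute $O(M/L)$ to $\log M!$. Therefore
$$\sum_{\rm phases}n\gamma\ge\log M!+M\log\ell+M\log(1-8\varepsilon)-o(M).$$
Taking $\varepsilon$ small proves the theorem. ■

**Theorem 8.** *Assume (A1)–(A3), and run GLA with $K=1$. Both $U=U^*$ and $U=U_{\rm GLA}$ satisfy*
$$U=N\mu+\sigma\sqrt{2N\big(\log M!+M\log\log\log M+o_P(M)\big)}.$$
*Moreover, $\log M\cdot(U^*-U_{\rm GLA})/(U^*-N\mu)\to0$ in probability.*

*Proof:* Since $U_{\rm GLA}\le U^*$, inequality (5) and Theorems 4 and 7 show that both scores are $H+o_P(M)$. We have $H-T=O(M\log\ell)$, so the last term in (1) is $o_P(M)$. Also, $\theta(U-N\mu)$ equals the score plus $T$, which is $(2+o_P(1))ML$ and hence positive w.h.p. This gives the formula. The last statement follows from $\theta(U^*-U_{\rm GLA})=o_P(M)$. ■

**Corollary 9.** *Let $B_1,\dots,B_M$ be independent standard Brownian motions, and let*
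$$\mathcal L_M=\max_\pi\ \max_{0=t_0\le\dots\le t_M=1}\ \sum_{m=1}^M\big(B_{\pi(m)}(t_m)-B_{\pi(m)}(t_{m-1})\big),$$
*where $\pi$ ranges over permutations. Then, in probability,*
$$\frac{\mathcal L_M^2}{2M}-\log M-\log\log\log M\ \longrightarrow\ -1.$$

*Proof:* Take any model satisfying (A1)–(A3). Inequality (5) and Theorems 4 and 7 give $Y^*=H+o_P(M)$. By Brownian scaling, $Y^*$ has the law of $\sqrt{2T}\,\mathcal L_M-T$. Now use the second identity in (1) and Stirling's formula. ■

## VI. PERFORMANCE COMPARISON

We compare GLA analytically with the two restrictions discussed in Section I. First, suppose the band is cut in advance at the nodes $\lfloor mN/M\rfloor$. Let $U_{\rm eq}$ be the utility of an optimal matching of users to these blocks.

**Proposition 10.** *Under (A1)–(A3), w.h.p.*
$$\frac{U_{\rm GLA}-U_{\rm eq}}{U^*-N\mu}\ge\Big(\frac14-o(1)\Big)\frac{\log\log M}{\log M}.$$

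*Proof:* By (2), $\mathbb P(\max_iW_i(0,L)>x)\le Me^{-x}/\sqrt L$. Each of the $M$ independent block maxima is thus stochastically at most $L-\ell/2$ plus an exponential variable of mean one. By Lemma 1 and the law of large numbers, $U_{\rm eq}$ has score at most $M(L-\ell/2+2)$ w.h.p. Subtract this from $H+o_P(M)$ and divide by $(2+o_P(1))ML$. ■

Second, suppose the order of the users is fixed and only the cuts are optimized. The corresponding Brownian value is $(2+o_P(1))\sqrt M$, by [7], [8] and the asymptotics of the top GUE eigenvalue. Corollary 9 shows that freeing the order multiplies this value by a factor asymptotic to $\sqrt{(\log M)/2}$.

## VII. CONCLUDING REMARKS

Under (A1)–(A3), the optimal scheduling gain has an explicit three-term expansion, and one label per bucket attains it. No larger $K$, and no other algorithm, can add more than a fraction $o(1/\log M)$ of that gain. Statistical invariance thus gives an asymptotic counterpart to the two exactly invariant classes of [3].

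The results are asymptotic, and they give no numerical guarantee for systems with ten or twenty users. The following cases are not covered.

- Users may have unequal path losses, as in the simulations of [3], or fading may be correlated across channels.
- The band may be narrower than (A3) allows, or the total power limit may bind on blocks of average length.
- The objective may be to minimize power or the number of channels subject to demands. It remains open whether one label per bucket attains the feasibility threshold of these problems on random instances.
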